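\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\TV{d_{\rm TV}}
\newcommand\He{\operatorname{He}}
\newcommand\artanh{\operatorname{artanh}}
\newcommand\cT{\mathcal T}
\newcommand\cU{\mathcal U}
\newcommand\cC{\mathcal C}
\newcommand\cH{\mathcal H}
\newcommand\cM{\mathcal M}
\newcommand\lev{\mathcal L}
\newcommand\dd{\,\mathrm d}
\newcommand\Id{\mathrm{Id}}

\title{Recovering anisotropy from Lipschitz--Killing curvatures:\\ sharp stability, and minimax rates for Mat\'ern-type fields}
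\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anisotropy of a stationary Gaussian field on $\R^d$ can be estimated from one excursion set, either through the normals to its boundary (the contour method) or through its Lipschitz--Killing curvatures. We determine how accurate the second approach can be, in every dimension $d\ge2$.

Our first result is deterministic. The expected curvatures are multiples of the intrinsic volumes of an ellipsoid, which were recently shown to determine it. We prove that, over all ellipsoids, the logarithms of the intrinsic volumes and those of the elementary symmetric functions of the squared semiaxes are bi-Lipschitz equivalent in the maximum norm. The distortion has order $d$, and this order is optimal.

Our second result concerns linear deformations of a $\cC^3$ Gaussian field whose covariance has integrable derivatives up to order four, vanishing at infinity, and whose spectral density has a polynomial lower bound. Mat\'ern fields with $\nu>3$ are examples. In a cube of volume $V$, and on a neighbourhood of isotropy, the minimax rate for estimating the anisotropy parameters from the curvatures is $V^{-1/(2d)}$. The only exceptions are finitely many levels, among them the mean, at which no such estimator is consistent. The contour method has rate $V^{-1/2}$ at every level. For the same fields, all the curvatures satisfy a joint central limit theorem in total variation, with a non-degenerate limit.
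\end{abstract}

\section{Introduction}

\subsection{Curvatures, contours and the accuracy of anisotropy estimates}

A binary image is often summarized by its Lipschitz--Killing curvatures (LKC), also called Minkowski functionals: its volume, the area of its boundary and the integrals of curvature along that boundary. When the image is an excursion set of a Gaussian field, \citet{BD} estimate the anisotropy of the field from these numbers in dimensions two and three. The contour method of \citet{Cabana} uses the boundary normals instead, and \citet{ADD} have extended it to every dimension.

The planar simulations in \citep{ADD} show that the contour method gives better estimates and more powerful tests, and that the LKC estimator is unstable at the mean level. Simulations cannot tell whether the fault lies with one estimator or with the curvatures themselves. This leads to our question: \emph{how accurately can any procedure recover the anisotropy from the LKC of one excursion set?}

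The answer requires two ingredients. The first is geometric. The expected curvatures give the intrinsic volumes of the anisotropy ellipsoid. Gusakova and Zaporozhets conjectured that these determine the ellipsoid. This was proved by \citet{PT} for $d=3$ and by \citet{MTY} for all $d$. A rate requires a quantitative form of this statement, which must hold where semiaxes coincide, since isotropy is such a point. The second ingredient is probabilistic. A lower bound for all estimators requires control of the joint law of the curvatures in total variation, whereas even their joint asymptotic normality is listed as open in \citep[Section 3.3]{ADD}.

Our contributions are the following. The observation window is $\cT_n=(-n,n)^d$.
\begin{itemize}
\item \emph{Sharp stability for ellipsoids.} If the logarithms of the intrinsic volumes of two ellipsoids differ by at most $\delta$, those of the elementary symmetric functions of their squared semiaxes differ by at most $72d\delta$. No bound on the eccentricity is needed, and the order $d$ is optimal (Theorem~\ref{t:stab}). The semiaxes are stable with the optimal H\"older exponent $1/d$ (Corollary~\ref{c:axes}).
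\item \emph{The joint law of the curvatures.} Under the short-range condition \eqref{A1} below, all the LKC, the volume included, are jointly asymptotically normal. Under the additional Mat\'ern-type condition \eqref{A2}, the limit is non-degenerate and the convergence holds in total variation (Theorem~\ref{t:clt}).
\item \emph{Exact rates.} Under both conditions, near a model whose largest eigenvalue multiplicity is $m$, the minimax rate of LKC estimation is $|\cT_n|^{-1/(2m)}$. This holds at all levels except the zeros of $d-1$ Hermite polynomials, where consistent LKC estimation is impossible. The contour estimator has rate $|\cT_n|^{-1/2}$ at all levels (Theorem~\ref{t:rates}).
\item \emph{Testing.} Under both conditions and outside those levels, the detection boundary of LKC tests of quasi-isotropy is $|\cT_n|^{-1/4}$. Contour tests detect anisotropy of any order larger than $|\cT_n|^{-1/2}$ (Corollary~\ref{c:test}).
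\end{itemize}
Near isotropy, the worst-case LKC error is therefore of order $n^{-1/2}$ in every dimension, against $n^{-d/2}$ for contours. To our knowledge the stability estimate and the LKC rates are new. Theorem~\ref{t:stab} implies the uniqueness theorem of \citet{MTY}, which we neither use nor claim.

\subsection{Outline}
Section~\ref{s:frame} sets out the model and Section~\ref{s:exist} recalls the two methods. Section~\ref{s:stab} proves the stability theorem and involves no random field. Sections~\ref{s:var} and~\ref{s:tv} study the law of the curvatures. Sections~\ref{s:rates} and~\ref{s:test} derive the rates of estimation and testing. Two calculations are deferred to the appendix.

\subsection{Notation, assumptions and framework}\label{s:frame}

\paragraph{Model.} Let $d\ge2$. We consider
\[
X(t)=\mu+\sigma Z(t),\qquad Z(t)=Y(At),\qquad t\in\R^d,
\]
where $\sigma>0$ and $A$ is symmetric positive definite. The field $Y$ is centred, stationary and Gaussian, with covariance $r$, $r(0)=1$ and $\Var Y'(0)=\Id$. Thus $\Var X'(0)=\sigma^2A^2$. The eigenvalues of $A$ are $a_1\ge\dots\ge a_d$, and $\lambda_i=a_i^2$. As in \citep{ADD}, the \emph{anisotropy parameters} are $\vec\kappa=a/\|a\|$, and \emph{quasi-isotropy} means $a_1=a_d$.

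We observe $\{t\in\cT_n:X(t)>u\}$ and write $w=(u-\mu)/\sigma$. The law of $Y$ and the level $w$ are fixed, while $A$ ranges over a compact set $\cU$ of positive definite matrices. Our estimators use neither $r$ nor $w$. Our lower bounds hold even if both are known. In statements about fields, the constants $c,C$ may depend on $d,r,w$ and $\cU$.

\paragraph{Assumptions.} All results on fields assume that
\begin{equation}\label{A1}\tag{$\mathbb A_1$}
Y\text{ has $\cC^2$ paths, and }\psi(t):=\max_{|\alpha|\le4}|\partial^\alpha r(t)|\text{ is integrable and vanishes at infinity.}
\end{equation}
The lower bounds and the total variation statements also assume that, for some integer $s$ and some $c>0$,
\begin{equation}\label{A2}\tag{$\mathbb A_2$}
Y\text{ has $\cC^3$ paths, and its spectral density is at least }c(1+\|\xi\|^2)^{-s}.
\end{equation}
Mat\'ern fields with $\nu>3$ satisfy both. The covariance $\exp(-\|t\|^2/2)$ satisfies only \eqref{A1}.

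Under \eqref{A1} there is a spectral density. Hence the jets $J(t)=(Y(t),Y'(t),Y''(t))$ at distinct points are jointly non-degenerate, the Hessian being viewed as a symmetric matrix. Almost surely, the level set $\lev=\{Z=w\}$ contains no critical point \citep[Proposition 6.12]{AW}.

\paragraph{Notation.} We write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $\He_j$ for the monic Hermite polynomials orthogonal for $\phi$. The level $w$ is \emph{regular} if $\He_j(w)\neq0$ for $1\le j\le d-1$, and \emph{exceptional} otherwise. The mean level $w=0$ is always exceptional. The $k$-th elementary symmetric function is $e_k$, with $e_0=1$. For a symmetric matrix it is applied to the eigenvalues. The vector $\lambda^{(i)}$ is $\lambda$ without its $i$-th entry.

\section{Existing methods}\label{s:exist}

\subsection{The contour method}\label{s:contour}
Let $N$ be the unit normal to $\lev$, and let $\widehat\Sigma$ be the average of $NN^\top$ over $\lev\cap\cT_n$. \citet[Theorems 3 and 4]{ADD} show that the corresponding ratio of expectations has eigenvalues $\nabla\Xi(\pi)$. Here $\Xi$ is an explicit smooth symmetric function on $(0,\infty)^d$ with negative definite Hessian, $\pi$ depends continuously on $\vec\kappa$, and $\kappa_i^2=\pi_i^{-1}/\sum_j\pi_j^{-1}$. The contour estimator $\widehat\kappa_{\rm C}$ inverts these relations at the eigenvalues of $\widehat\Sigma$ and sorts the result. Its asymptotic theory at a fixed model rests on \citep{Berzin}.

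\subsection{Lipschitz--Killing curvatures and ellipsoids}
Up to constants, the LKC of the excursion set inside the window are the entries of $S=(S_0,\dots,S_d)$, where
\[
S_0=|\{Z>w\}\cap\cT_n|,\qquad
S_k=\int_{\lev\cap\cT_n}e_{k-1}\Big(-\frac{Z''|_{N^\perp}}{\|Z'\|}\Big)\dd\cH^{d-1},\quad 1\le k\le d.
\]
The matrix in the integrand has the principal curvatures of $\lev$ as eigenvalues. We write $S(A)$ when $A$ varies, and $\bar S(A)=\E S(A)/|\cT_n|$. An \emph{LKC estimator} or \emph{LKC test} is any measurable function of $S$.

Central limit theorems for one curvature at a time are due to \citet{EL}, \citet{Muller} and \citet{KV}. \citet{BD} obtain a joint one for the curvatures viewed as generalized processes in the level.

Let $\omega_k$ be the volume of the unit ball $B^k$ of $\R^k$. The intrinsic volumes of a convex body $E$ are defined by $|E+\rho B^d|=\sum_k\omega_{d-k}V_k(E)\rho^{d-k}$. For the ellipsoid $E=AB^d$ put $W_k(\lambda)=V_k(E)/\omega_k$. Then $W_0=1$, and \citet[Theorem 1]{GSZ} prove that
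\begin{equation}\label{e:gsz}
W_k(\lambda)=\sum_{i=1}^d\lambda_i\,e_{k-1}(\lambda^{(i)})\int_0^\infty\frac{t^{k-1}\dd t}{(1+\lambda_it^2)\prod_j(1+\lambda_jt^2)^{1/2}},\qquad1\le k\le d.
\end{equation}
The mean curvatures are
\begin{equation}\label{e:mean}
\bar S_0(A)=\Phi(-w),\qquad \bar S_k(A)=\frac{2^{1-k/2}}{\Gamma(k/2)}\,\He_{k-1}(w)\,\phi(w)\,W_k(\lambda).
\end{equation}
Formulas of this kind are known \citep{AT,Rataj,BD}. Appendix~\ref{s:mean} derives this form.

\paragraph{An estimator in any dimension.} Put $\widehat w=-\Phi^{-1}(S_0/|\cT_n|)$. Define $\widehat W_k$ by substituting $\widehat w$ and $S_k/|\cT_n|$ in \eqref{e:mean}. Let $\widehat\lambda$ minimize $\max_k|\log W_k(\lambda)-\log\widehat W_k|$ over $\lambda_1\ge\dots\ge\lambda_d>0$, up to a tolerance $1/|\cT_n|$. We denote by $\widehat\kappa_{\rm LKC}$ the corresponding anisotropy parameters. If some $\widehat W_k$ is undefined or not positive, the estimator takes an arbitrary value.

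\section{Main results}

\subsection{Stable inversion of the intrinsic volumes}\label{s:stab}

For $\lambda,\tilde\lambda\in(0,\infty)^d$ define
\[
\delta=\max_{k}\Big|\log\frac{W_k(\tilde\lambda)}{W_k(\lambda)}\Big|,\qquad
\Delta=\max_{k}\Big|\log\frac{e_k(\tilde\lambda)}{e_k(\lambda)}\Big|.
\]

\begin{theorem}[Bi-Lipschitz inversion]\label{t:stab}
For every $d\ge2$ and all $\lambda,\tilde\lambda\in(0,\infty)^d$,
\[
2\delta\le\Delta\le72\,d\,\delta .
\]
The constant $2$ is optimal, and $72d$ cannot be replaced by a quantity that is $o(d)$.
\end{theorem}

The proof treats the coefficients $e_l$ as free variables and establishes a maximum principle for the second difference of $W_k$ in $k$. For any $e=(e_0,\dots,e_d)\in(0,\infty)^{d+1}$, $t>0$ and $0\le k\le d$, set
\[
P(t)=\sum_le_lt^{2l},\qquad P_k^-(t)=\sum_{l<k}(k-l)e_lt^{2l},\qquad P_k^+(t)=\sum_{l>k}(l-k)e_lt^{2l},\qquad R_k=t^{-k}\sqrt P,
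\]
and
\begin{equation}\label{e:W}
W_k[e]=R_k(\tau)-\int_0^\tau\frac{P_k^+}{t^k\sqrt P}\frac{\dd t}t-\int_\tau^\infty\frac{P_k^-}{t^k\sqrt P}\frac{\dd t}t .
\end{equation}
The integrals converge. The value does not depend on $\tau>0$, because $tR_k'=(P_k^+-P_k^-)/(t^k\sqrt P)$. The function $W_k[\cdot]$ is smooth and homogeneous of degree $1/2$, with $W_0[e]=\sqrt{e_0}$ and $W_d[e]=\sqrt{e_d}$.

When $e=e(\lambda):=(e_l(\lambda))_l$, the weights $e_lt^{2l}/P(t)$ form the law of a sum $B_t$ of independent Bernoulli variables with parameters $\lambda_it^2/(1+\lambda_it^2)$.

\begin{lemma}\label{l:ext}
We have $W_k[e(\lambda)]=W_k(\lambda)$. For every $e\in(0,\infty)^{d+1}$,
\begin{equation}\label{e:der}
\frac{\partial W_k}{\partial e_j}=\frac12\int_0^\infty\frac{t^{2j-k}P_k^-}{P^{3/2}}\frac{\dd t}t\quad\text{if }j\ge\max(k,1),\qquad
\frac{\partial W_k}{\partial e_j}=\frac12\int_0^\infty\frac{t^{2j-k}P_k^+}{P^{3/2}}\frac{\dd t}t\quad\text{if }j\le\min(k,d-1).
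\end{equation}
In particular $W_k[e]$ is non-decreasing in each $e_j$.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $G(t)=\PP(B_t\ge k)$. Differentiating in each Bernoulli parameter gives
\[
tG'(t)=\frac{2t^{2k}}{P(t)}\sum_i\frac{\lambda_ie_{k-1}(\lambda^{(i)})}{1+\lambda_it^2},
\]
so that \eqref{e:gsz} reads
\begin{equation}\label{e:RG}
W_k(\lambda)=\frac12\int_0^\infty R_kG'\dd t .
\end{equation}
Since $R_k^2G=\sum_{l\ge k}e_lt^{2l-2k}$, we have $t(R_k^2G)'=2t^{-2k}P_k^+$. Likewise $t(R_k^2(1-G))'=-2t^{-2k}P_k^-$. Dividing by $2tR_k$ and rearranging,
\[
\frac12R_kG'=(R_kG)'-\frac{P_k^+}{t^{k+1}\sqrt P}=-\big(R_k(1-G)\big)'-\frac{P_k^-}{t^{k+1}\sqrt P}.
\]
Integrate the first expression on $(0,\tau)$ and the second on $(\tau,\infty)$. As $R_kG$ vanishes at $0$ and $R_k(1-G)$ at infinity, we obtain \eqref{e:W}.

For $j\ge k$, differentiating \eqref{e:W} gives
\[
\frac{\partial W_k}{\partial e_j}=\frac{\tau^{2j-k}}{2\sqrt{P(\tau)}}-\int_0^\tau\frac{t^{2j-k}\big((j-k)P-P_k^+/2\big)}{P^{3/2}}\frac{\dd t}t+\frac12\int_\tau^\infty\frac{t^{2j-k}P_k^-}{P^{3/2}}\frac{\dd t}t .
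\]
If also $j\ge1$, then $2j-k>0$, and the first two terms vanish as $\tau\to0$. The second formula follows in the same way as $\tau\to\infty$, using $2j-k<d$.
\end{proof}

For $1\le k\le d-1$, consider the second difference and the convex cone
\[
D_k=2W_k-W_{k-1}-W_{k+1},\qquad \cM_k=\{e\in(0,\infty)^{d+1}:e_0\le\dots\le e_k\ge\dots\ge e_d\}.
\]

\begin{lemma}\label{l:max}
On $\cM_k$ we have $\partial D_k/\partial e_j\le0$ for every $j\ne k$. If moreover $e=e(\lambda)\in\cM_k$, then $D_k[e]\ge W_k[e]/(9d)$.
\end{lemma}

\begin{proof}
Put $\Psi^\pm=t^{-1}P_{k+1}^\pm+tP_{k-1}^\pm-2P_k^\pm$ and $e_{-1}=e_{d+1}=0$. Collecting terms,
\begin{equation}\label{e:psi}
\Psi^-=\frac{(1-t)^2}tP_k^-+\sum_{l\le k}(e_l-e_{l-1})t^{2l-1},\qquad
\Psi^+=\frac{(1-t)^2}tP_k^++\sum_{l\ge k}(e_l-e_{l+1})t^{2l+1}.
\end{equation}
Both are non-negative on $\cM_k$. By \eqref{e:der},
\[
\frac{\partial D_k}{\partial e_j}=-\frac12\int_0^\infty\frac{t^{2j-k}\Psi^-}{P^{3/2}}\frac{\dd t}t\qquad(j>k),
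\]
and the same holds with $\Psi^+$ for $j<k$. This proves the first claim.

Taking $\tau=1$ in \eqref{e:W} gives $W_k\le\sqrt{P(1)}$ and
\begin{equation}\label{e:D}
D_k=\int_0^1\frac{\Psi^+}{t^k\sqrt P}\frac{\dd t}t+\int_1^\infty\frac{\Psi^-}{t^k\sqrt P}\frac{\dd t}t .
\end{equation}
Let $e=e(\lambda)\in\cM_k$ and $\ell=P(1)/e_k$. The index $k$ is a mode of $B_1$, with probability $1/\ell$. Adding an independent uniform variable on $(0,1)$ to $B_1$ gives a density bounded by $1/\ell$, hence a variance of at least $\ell^2/12$. Therefore $\ell^2\le1+12\Var B_1\le4d$.

A mode of a sum of independent Bernoulli variables is within $1$ of its mean \citep{Darroch}. Hoeffding's lemma then gives, for $t=\exp(x)\ge1$,
\[
P(t)=P(1)\,\E\,t^{2B_1}\le P(1)\exp\big(2(k+1)x+dx^2/2\big).
\]
The weights $(e_l-e_{l-1})/e_k$, $l\le k$, form a probability with mean $k-\sum_{l<k}e_l/e_k\ge k-\ell+1$. By \eqref{e:psi} and Jensen's inequality, $\Psi^-(t)\ge e_kt^{2k-2\ell+1}$ for $t\ge1$. Inserting both bounds in \eqref{e:D},
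\[
D_k\ge\frac{\sqrt{P(1)}}\ell\int_0^\infty\exp\Big(-2\ell x-\frac{dx^2}4\Big)\dd x
\ge\frac{\sqrt{P(1)}}{2d}\int_0^\infty\exp(-4y)\Big(1-\frac{y^2}4\Big)\dd y .
\]
The last integral equals $31/128>2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}]
Write $e=e(\lambda)$ and $\tilde e=e(\tilde\lambda)$. Monotonicity and homogeneity of $W_k[\cdot]$ give $\delta\le\Delta/2$. Equality holds when $\tilde\lambda$ is a multiple of $\lambda$.

For the other inequality, exchange $\lambda$ and $\tilde\lambda$ if necessary so that $\tilde e\le\exp(\Delta)e$, with equality at some index $k$. If $k=0$ then $\Delta=0$, and if $k=d$ then $\Delta\le2\delta$. So let $1\le k\le d-1$.

Multiplying $\lambda$ and $\tilde\lambda$ by a common factor changes neither $\delta$ nor $\Delta$. By Newton's inequalities $e$ is log-concave, so this factor can be chosen to make $e\in\cM_k$. Then $\tilde e_l\le\exp(\Delta)e_l\le\tilde e_k$ for all $l$. As $\tilde e$ is also log-concave, it lies in $\cM_k$.

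The segment from $\tilde e$ to $\exp(\Delta)e$ stays in $\cM_k$. Along it the $k$-th coordinate is constant and the others do not decrease. By Lemma~\ref{l:max},
\begin{align*}
\exp(\Delta/2)\,D_k[e]=D_k[\exp(\Delta)e]\le D_k[\tilde e]
&\le2\exp(\delta)W_k[e]-\exp(-\delta)\big(W_{k-1}[e]+W_{k+1}[e]\big)\\
&=\exp(-\delta)\big(D_k[e]+2(\exp(2\delta)-1)W_k[e]\big)\\
&\le\big(1+18d(\exp(2\delta)-1)\big)D_k[e].
\end{align*}
By Bernoulli's inequality the last factor in parentheses is at most $\exp(36d\delta)$. Since $D_k[e]>0$, we get $\Delta\le72d\delta$. Appendix~\ref{s:sharp} shows that the order $d$ is attained.
\end{proof}

The passage from coefficients to semiaxes follows the continuity argument of \citet{Ostrowski}.

\begin{corollary}[Stability of the semiaxes]\label{c:axes}
Let $a,\tilde a$ be the ordered semiaxes of two ellipsoids, and let $\tau=\exp(72d\delta)-1$.
\begin{enumerate}
\item If $\tau<1$, then $\max_i|\log(\tilde a_i/a_i)|\le2d\artanh(\tau^{1/d})$.
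\item Let $1\le m\le d$ and $\gamma>0$, and suppose $a_i\ge(1+\gamma)a_{i+m}$ for all $i\le d-m$. Then $\max_i|\log(\tilde a_i/a_i)|\le C\delta^{1/m}$ whenever $\delta\le c$, where $c,C>0$ depend only on $d$ and $\gamma$.
\item Suppose that $\lambda^0$ has an entry of multiplicity $m$. For small $\varepsilon>0$ there are $\lambda,\tilde\lambda$ within $\varepsilon$ of $\lambda^0$ in each coordinate, with $\delta\le C\varepsilon^m$, whose anisotropy parameters are at least $c\varepsilon$ apart. Here $c,C>0$ depend only on $\lambda^0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q(z)=\prod_i(1+\lambda_iz)$ and define $\tilde q$ likewise. Theorem~\ref{t:stab} gives $|\tilde q(z)-q(z)|\le\tau q(|z|)$. For $\theta\in[0,1]$, the polynomial $q+\theta(\tilde q-q)$ has $d$ non-zero complex roots, which move continuously with $\theta$. If $z$ is one of them and $x=-\frac12\log|z|$, then
\[
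\prod_i\tanh|x-\log a_i|=\prod_i\frac{\big|1-\lambda_i|z|\big|}{1+\lambda_i|z|}\le\frac{|q(z)|}{q(|z|)}\le\tau .
\]
So $x$ is within $\rho=\artanh(\tau^{1/d})$ of some $\log a_i$. By continuity, each component of $\bigcup_i[\log a_i-\rho,\log a_i+\rho]$ contains as many points $\log\tilde a_i$ as points $\log a_i$. Components have length at most $2d\rho$, which proves 1. Under the hypothesis of 2, all but $m$ factors of the product are at least $\tanh(\frac12\log(1+\gamma))$, so one may take $\rho=C\tau^{1/m}$.

For 3, let $T_m$ be the Chebyshev polynomial. The polynomials $T_m-\frac12$ and $T_m+\frac12$ have $m$ roots each in $(-1,1)$, say $(x_i)$ and $(\tilde x_i)$, and no root in common. Replace the repeated entry $\lambda_*$ of $\lambda^0$ by the numbers $\lambda_*+\varepsilon x_i$ to obtain $\lambda$, and by the numbers $\lambda_*+\varepsilon\tilde x_i$ to obtain $\tilde\lambda$. The monic polynomials vanishing on these two clusters differ by a constant of order $\varepsilon^m$. Hence $\delta\le\Delta\le C\varepsilon^m$. The ordered spectra differ by at least $c\varepsilon$. If $m\ge2$ their sums agree, and if $m=1$ only one entry differs. In both cases the normalized parameters differ by at least $c\varepsilon$.
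\end{proof}

\subsection{Fluctuations of curvature integrals}\label{s:var}

Call a function $g(y',y'')$ \emph{admissible} if it is continuous on $\{y'\neq0\}$ and $|g|\le(1+\|y''\|/\|y'\|)^{d-1}$. For a bounded open set $O$, put
\[
I_O(g,v)=\int_{O\cap\{Y=v\}}g(Y',Y'')\dd\cH^{d-1}.
\]

\begin{lemma}\label{l:var}
Under \eqref{A1} there is an integrable function $\Gamma_*$ on $\R^d$ such that, for admissible $g$ and $v,\tilde v\in[w-1,w+1]$,
\[
\Cov\big(I_O(g,v),I_O(g,\tilde v)\big)=\int_O\int_O\Gamma_{g,v,\tilde v}(\tilde t-t)\dd t\dd\tilde t,\qquad|\Gamma_{g,v,\tilde v}|\le\Gamma_* .
\]
In particular $\Var I_O(g,v)\le C|O|$. Also $\Var|O\cap\{Y>w\}|\le C|O|$.
\end{lemma}

\begin{proof}
We use the weighted Kac--Rice formula \citep[Theorem 7.1]{AAL}: for a $\cC^2$ Gaussian map $F$ with non-degenerate values, the mean integral of a non-negative lower semicontinuous weight $h$ over $\{F=v\}$ is $\int\E[h\operatorname{Jac}F\mid F(x)=v]\,p_{F(x)}(v)\dd x$. Apply it to $Y$ and to $(t,\tilde t)\mapsto(Y(t),Y(\tilde t))$ on $\{t\neq\tilde t\}$, splitting $g$ into its positive and negative parts. The diagonal carries no mass because $d\ge2$. With $G(y)=\|y'\|g(y)$ for $y=(y',y'')$, we obtain
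\begin{equation}\label{e:Gamma}
\Gamma_{g,v,\tilde v}(t)=\iint G(y)G(\tilde y)\big[p_t(v,y,\tilde v,\tilde y)-p(v,y)p(\tilde v,\tilde y)\big]\dd y\dd\tilde y ,
\end{equation}
where $p$ and $p_t$ are the densities of $J(0)$ and $(J(0),J(t))$. The bounds below show that all terms are finite. Note that
\[
|G(y)|\le\|y'\|^{2-d}(\|y'\|+\|y''\|)^{d-1},
\]
which is integrable against any Gaussian weight.

For $\|t\|$ larger than some $L$, the mean value theorem in the covariance matrix bounds the bracket in \eqref{e:Gamma} by $C\psi(t)\exp(-c\|y\|^2-c\|\tilde y\|^2)$. Thus $|\Gamma_{g,v,\tilde v}(t)|\le C\psi(t)$ there.

Now let $t=\varepsilon\theta$ with $0<\varepsilon\le L$ and $\|\theta\|=1$. Let $Y'_\perp$ be the projection of $Y'$ on $\theta^\perp$. The vector
\[
\Big(Y(0),\ \frac{Y(t)-Y(0)}\varepsilon,\ Y'_\perp(0),\ \frac{Y'_\perp(t)-Y'_\perp(0)}\varepsilon\Big)
\]
has a covariance that extends continuously to $\varepsilon=0$ and remains non-degenerate there. By compactness it is uniformly non-degenerate. Put $z=(\tilde v-v)/\varepsilon$. The density of $(Y(0),Y(t))$ at $(v,\tilde v)$ is at most $C\varepsilon^{-1}\exp(-cz^2)$.

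Condition on these two values. Each $L^q$ norm of $J(0)$ and $J(t)$ is then at most $C_q(1+|z|)$. The vector $Y'_\perp(0)$ has a bounded density on $\theta^\perp$, and so does $Y'_\perp(t)/\varepsilon$ given $Y'_\perp(0)$. For $0\le b<d-1$, the conditional mean of $\|Y'_\perp(0)\|^{-b}\|Y'_\perp(t)\|^{-b}$ is therefore at most $C\varepsilon^{-b}$. Apply H\"older's inequality with an exponent $q>1$ such that $b=q(d-2)<d-1$. The term of \eqref{e:Gamma} containing $p_t$ is at most
\[
C\varepsilon^{-1}\exp(-cz^2)\,(1+|z|)^{2d-2}\,\varepsilon^{2-d}\le C\|t\|^{1-d},
\]
which is integrable near $0$. The other term is bounded.

The last claim follows from $|\Cov(\mathbf 1_{Y(0)>w},\mathbf 1_{Y(t)>w})|\le|r(t)|$.
\end{proof}

The change of variables $t\mapsto At$ gives $S_0(A)=|A\cT_n\cap\{Y>w\}|/\det A$ and $S_k(A)=I_{A\cT_n}(g_{k,A},w)$, where
\[
g_{k,A}(y',y'')=\frac{\|Ay'\|}{\|y'\|\det A}\;e_{k-1}\Big(-\frac{(Ay''A)|_{(Ay')^\perp}}{\|Ay'\|}\Big).
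\]
This is a polynomial of degree $k-1$ in $y''/\|y'\|$, with coefficients smooth in $A$ and $y'/\|y'\|$. Hence $g_{k,A}/C$ and $(g_{k,A}-g_{k,\tilde A})/(C\|A-\tilde A\|)$ are admissible for $A\neq\tilde A$ in $\cU$. Moreover $|A\cT_n\triangle\tilde A\cT_n|\le C\|A-\tilde A\||\cT_n|$.

Build $S(A)$ and $S(\tilde A)$ from the same $Y$, and apply Lemma~\ref{l:var} on the intersection of the two windows and on their differences. Their boundaries almost surely carry no mass. We get
\begin{equation}\label{e:var}
\Var S_k(A)\le C|\cT_n|,\qquad\Var\big(S_k(A)-S_k(\tilde A)\big)\le C\|A-\tilde A\|\,|\cT_n|.
\end{equation}

\subsection{The joint law of the curvatures in total variation}\label{s:tv}

Moment bounds cannot give a lower bound for all estimators, because the fine structure of the law of $S$ might reveal $A$. The next lemma excludes this. One difficulty is that $S_d$ moves only by multiples of $\beta:=d\omega_d$ when the field is modified inside the window. Its remaining variation comes from the boundary of the window.

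\begin{lemma}[Smoothness of the law]\label{l:smooth}
Assume \eqref{A1} and \eqref{A2}. For every $\eta>0$ there are $C_\eta$ and $n_\eta$ such that
\[
\TV\big(S(A),S(A)+h\big)\le\eta+C_\eta\|h\|\,|\cT_n|^{-1/2}\qquad\text{for all }n\ge n_\eta,\ A\in\cU,\ h\in\R^{d+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independent local perturbations.} Let $Q=(-\frac12,\frac12)^d$ and $K=[-\frac13,\frac13]^d$. Choose a small $\rho>0$ and points $x_0,\dots,x_d$ whose closed $2\rho$-balls are disjoint and interior to $K$. Take $x_0=(-\rho/2,0,\dots,0)$, and place the other balls in $\{t_1<0\}$. Let $b$ be a smooth radial function supported in the ball of radius $2\rho$. We require $b(0)=1$, $b=\frac12$ at radius $\rho$, and a negative radial derivative on $(0,2\rho)$. Put $b_i=b(\cdot-x_i)$. Let $\varphi_1,\varphi_2,\dots\in\cC_c^\infty(Q)$ have dense restrictions in $\cC^3(K)$.

The integer translates of any $\varphi\in\cC_c^\infty(Q)$ are orthogonal in the Sobolev space $H^s$. For a finitely supported signed measure $\nu$, Bessel's inequality and \eqref{A2} give
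\[
\sum_{z\in\Z^d}\langle\nu,\varphi(\cdot-z)\rangle^2\le\|\varphi\|_{H^s}^2\|\nu\|_{H^{-s}}^2\le C\|\varphi\|_{H^s}^2\Var\langle\nu,Z\rangle ,
\]
uniformly in $A\in\cU$. We may therefore subtract covariances and realize $Z$ as
\[
Z=Z_0+\sum_{z\in\Z^d}\Big(U_z+\sum_{i=0}^d\zeta_{z,i}b_i\Big)(\cdot-z),
\]
with $Z_0$, the $U_z$ and the $\zeta_{z,i}$ all independent. The $\zeta_{z,i}$ are centred Gaussian with a small fixed variance. Each $U_z$ is a copy of $\sum_j\tau_j\gamma_j\varphi_j$, where the $\gamma_j$ are independent standard Gaussians and the $\tau_j>0$ are small enough for this domination and for convergence in $\cC^3$. Only the law of $Z_0$ depends on $A$. The law of $U_z$ has full support in $\cC^3(K)$.

\emph{Step 2: good cells.} Call $z$ \emph{interior} if $\|z\|_\infty<n$, and \emph{facial} if $z_1=n$ and $|z_j|<n$ for $j\ge2$. The set $(z+K)\cap\cT_n$ is a translate of $K$ in the first case, and of $K\cap\{t_1<0\}$ in the second. Call $z$ \emph{good} if the background $Z_0(z+\cdot)+U_z$ is at distance less than $\varepsilon_0$ from the constant $w-1$ in $\cC^3(K)$. The number $\varepsilon_0$ is fixed in Step 3.

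The laws of $Z(z+\cdot)$ in $\cC^3(K)$ are tight, uniformly in $z$ and $A\in\cU$. Hence so are those of $Z_0(z+\cdot)$. Choose a compact set containing $Z_0(z+\cdot)$ with probability at least $1-\eta/16$. By Markov's inequality, with probability at least $1-\eta/4$ this occurs for at least half of the cells of each type.

Given $Z_0$, cells are good independently. The probability of being good is a positive lower semicontinuous function of $Z_0(z+\cdot)$, so it is bounded below on that compact set. For large $n$, with probability at least $1-\eta/2$, there are therefore at least $c_\eta n^d$ good interior cells and at least $c_\eta n^{d-1}$ good facial cells.

Condition on everything except the vectors $\zeta_z$ of these good cells. Then $S$ is a constant plus a sum of independent vectors $\xi_z$, where $\xi_z$ is the contribution of $(z+K)\cap\cT_n$.

\emph{Step 3: the law of one contribution.} Suppose first that the background equals $w-1$. The $i$-th bump creates nothing if $\zeta_i<1$. If $\zeta_i>1$ it creates a ball, whose radius $\rho_i$ has positive derivative in $\zeta_i$. A whole ball contributes a positive multiple of $\rho_i^{d-k}$ to $S_k$, and contributes $\beta$ to $S_d$.

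Fix distinct values $\zeta_1,\dots,\zeta_d$ in $(1,3)$. The Jacobian of $(S_0,\dots,S_{d-1})$ in these variables is a non-zero multiple of a Vandermonde determinant. In a facial cell, take also $\zeta_0=2$. The ball around $x_0$ then has radius $\rho$ and is cut transversally by the face. Its contribution to $S_d$ is the area of $\{\theta\in\mathbb S^{d-1}:\theta_1<\rho/(2\rho_0)\}$, which has non-zero derivative in $\zeta_0$. The full $(d+1)\times(d+1)$ Jacobian is block triangular and invertible.

For a good background and amplitudes near these values, or with $\zeta_0$ near $0$, the implicit function theorem shows that the level set in the cell consists of radial graphs that are $\cC^3$-close to the spheres. The map $\zeta_z\mapsto\xi_z$ is then $\cC^1$-close to the one just described. Each whole component is strictly convex, so it still contributes exactly $\beta$ to $S_d$.

Fix $\varepsilon_0$ small and apply the inverse function theorem. There are $p,\varepsilon_1>0$, points $y_0,y_1\in\R^d$ and $y_2\in\R^{d+1}$, none depending on the good background, such that
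\begin{align*}
\operatorname{Law}(\xi_z)&\ge p\,\operatorname{Unif}\big(y_i+[-\varepsilon_1,\varepsilon_1]^d\big)\otimes\delta_{(d+i)\beta},\quad i=0,1,&&\text{for interior cells},\\
\operatorname{Law}(\xi_z)&\ge p\,\operatorname{Unif}\big(y_2+[-\varepsilon_1,\varepsilon_1]^{d+1}\big)&&\text{for facial cells}.
\end{align*}
The cases $i=0$ and $i=1$ come from $\zeta_0$ near $0$ and near $2$.

Call \emph{interior steps} the vectors $\pm(y_1-y_0,\beta)$ and those of $[-\varepsilon_1,\varepsilon_1]^d\times\{0\}$. Call \emph{facial steps} those of $[-\varepsilon_1,\varepsilon_1]^{d+1}$. If $v$ is a step of the same type as the good cell $z$, the laws of $\xi_z$ and $\xi_z-v$ have a common part of mass $p'=2^{-d-1}p$.

\emph{Step 4: summation.} We use the Bernoulli decomposition behind Mineka's coupling \citep{Lindvall}. If $\nu$ is that common part, both $\nu$ and its translate by $v$ are dominated by the law of $\xi_z$, and so is their average. Thus, with probability $p'$, the vector $\xi_z$ contains an independent summand equal to $0$ or $v$ with equal probabilities.

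Among $M$ good cells of one type, the number $M'$ of such summands is binomial with parameters $(M,p')$. A symmetric binomial law with $M'$ trials is within $(M'+1)^{-1/2}$ of its unit shift in total variation. Translating $S$ by $v$ therefore changes its conditional law by at most $\E(M'+1)^{-1/2}\le(Mp')^{-1/2}$.

Every $h\in\R^{d+1}$ is a sum of at most $C(1+\|h\|)$ interior steps and at most $C$ facial steps, the latter accounting for $h_d$ modulo $\beta$. By the triangle inequality and Step 2,
\[
\TV(S,S+h)\le\eta/2+C_\eta(1+\|h\|)n^{-d/2}+C_\eta n^{-(d-1)/2}.
\]
Since $d\ge2$, the lemma follows.
\end{proof}

\begin{corollary}[Close means give close laws]\label{c:tv}
Assume \eqref{A1} and \eqref{A2}. For every $\eta>0$ there is $\gamma>0$ such that, for all large $n$ and all $A,\tilde A\in\cU$,
\[
\|A-\tilde A\|\le\gamma\ \text{ and }\ \|\bar S(A)-\bar S(\tilde A)\|\le\gamma|\cT_n|^{-1/2}\quad\Longrightarrow\quad\TV\big(S(A),S(\tilde A)\big)\le\eta .
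\]
\end{corollary}

\begin{proof}
Let $G$ be an independent centred Gaussian vector with covariance $\rho^2|\cT_n|\Id$. By Lemma~\ref{l:smooth}, we can fix $\rho$ so that $\TV(S(A),S(A)+G)\le\eta/3$ for all $A\in\cU$ and large $n$. With the coupling used in \eqref{e:var},
\[
\TV\big(S(A)+G,S(\tilde A)+G\big)\le\frac{\E\|S(A)-S(\tilde A)\|}{\rho|\cT_n|^{1/2}}\le\frac{\gamma+C\sqrt\gamma}\rho .
\]
This is at most $\eta/3$ for small $\gamma$.
\end{proof}

The same two lemmas answer the question on joint normality raised in \citep{KV,ADD}.

\begin{theorem}[Joint central limit theorem]\label{t:clt}
Under \eqref{A1}, for every $A$ and $w$, the vector $S^*_n=|\cT_n|^{-1/2}(S-\E S)$ converges in law to a centred Gaussian vector $S^*$. Under \eqref{A1} and \eqref{A2}, $S^*$ is non-degenerate and the convergence holds in total variation.
\end{theorem}

\begin{proof}
Up to a factor, a linear combination of the $S_k$ has the form $cS_0+I_{A\cT_n}(g,w)$ with $g$ admissible. We approximate it twice. First multiply $g$ by a continuous cutoff with compact support in $\{y'\ne0\}$. Then average $I_{A\cT_n}(g,v)$ over $|v-w|\le\varepsilon$.

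By Lemma~\ref{l:var}, formula \eqref{e:Gamma} and dominated convergence, the variance of each error divided by $|\cT_n|$ can be made arbitrarily small, uniformly in $n$. By the coarea formula, the approximation equals $\int_{\cT_n}F(J(At))\dd t$ for a bounded function $F$. Centred and normalized integrals of a square-integrable function of a stationary Gaussian vector field, with integrable covariances vanishing at infinity, are asymptotically normal \citep{NT}. The first claim follows by the Cram\'er--Wold device.

Total variation is lower semicontinuous under weak convergence. Lemma~\ref{l:smooth} thus gives $\TV(S^*,S^*+h)<1$ for all small $h$, so $S^*$ is non-degenerate. Let $G$ be an independent standard Gaussian vector. For fixed $\rho>0$, the vector $S_n^*+\rho G$ converges to $S^*+\rho G$ in total variation. By Lemma~\ref{l:smooth}, removing $\rho G$ from both costs arbitrarily little when $\rho$ is small and $n$ is large.
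\end{proof}

\subsection{Exact rates of estimation}\label{s:rates}

We say that an estimator $\widehat\kappa$ \emph{has rate $r_n$ on $\cU$} if
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{A\in\cU}\PP_A\big(\|\widehat\kappa-\vec\kappa\|>xr_n\big)=0 .
\]

\begin{theorem}[Contour against LKC]\label{t:rates}
Assume \eqref{A1}. Let $m$ be the largest multiplicity of an eigenvalue of a matrix in $\cU$.
\begin{enumerate}
\item At every level, $\widehat\kappa_{\rm C}$ has rate $|\cT_n|^{-1/2}$ on $\cU$.
\item At every regular level, $\widehat\kappa_{\rm LKC}$ has rate $|\cT_n|^{-1/(2m)}$ on $\cU$.
\end{enumerate}
Assume in addition \eqref{A2}, and that multiplicity $m$ occurs at an interior point of $\cU$.
\begin{enumerate}\setcounter{enumi}{2}
\item At every level there is $c>0$ such that, for large $n$, every LKC estimator satisfies
\[
\sup_{A\in\cU}\PP_A\big(\|\widehat\kappa-\vec\kappa\|\ge c|\cT_n|^{-1/(2m)}\big)\ge\tfrac13 .
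\]
\item At an exceptional level, no sequence of LKC estimators is consistent at every point of $\cU$.
\end{enumerate}
In particular, under both assumptions and at a regular level, the minimax LKC rate on a compact neighbourhood of $\Id$ is $|\cT_n|^{-1/(2d)}$.
\end{theorem}

\begin{proof}
All $O_\PP$ bounds below are uniform over $\cU$.

1. After the change of variables $t\mapsto At$, the numerator and denominator of $\widehat\Sigma$ are integrals $I_{A\cT_n}(g,w)$ with $g$ bounded. Lemma~\ref{l:var} and Weyl's inequality show that the eigenvalues of $\widehat\Sigma$ have error $O_\PP(|\cT_n|^{-1/2})$. The map $\nabla\Xi$ of Section~\ref{s:contour} is a diffeomorphism onto an open set, so its inverse is Lipschitz near any compact subset.

2. At a regular level, the map from $S/|\cT_n|$ to $(\log\widehat W_k)_k$ is smooth near the compact set $\bar S(\cU)$. By \eqref{e:var} and the definition of $\widehat\lambda$, the distance $\delta$ between $\lambda$ and $\widehat\lambda$ is $O_\PP(|\cT_n|^{-1/2})$. By compactness there is $\gamma>0$ such that $a_i\ge(1+\gamma)a_{i+m}$ throughout $\cU$. Part 2 of Corollary~\ref{c:axes} concludes.

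3. Let $A_0$ be an interior point with an eigenvalue of multiplicity $m$. Apply part 3 of Corollary~\ref{c:axes} to the spectrum of $A_0^2$, with $\varepsilon=c_0|\cT_n|^{-1/(2m)}$, and keep the eigenvectors. This gives $A,\tilde A\in\cU$ with $\|A-\tilde A\|\to0$. By \eqref{e:mean},
\[
\|\bar S(A)-\bar S(\tilde A)\|\le Cc_0^m|\cT_n|^{-1/2}.
\]
For small $c_0$, Corollary~\ref{c:tv} gives $\TV(S(A),S(\tilde A))\le1/3$. The two values of $\vec\kappa$ are at least $c\varepsilon$ apart, so the open balls of radius $c\varepsilon/2$ around them are disjoint. The probabilities that $\widehat\kappa$ misses the correct ball therefore add up to at least $2/3$.

4. Let $\He_{k-1}(w)=0$ with $2\le k\le d$, and take an interior point $A$ of $\cU$ with simple spectrum. By Theorem~\ref{t:stab}, the continuous map $\lambda\mapsto(W_1,\dots,W_d)$ is injective on $\{\lambda_1>\dots>\lambda_d>0\}$. By invariance of domain it is open. Hence there is $\tilde A$, arbitrarily close to $A$, for which $W_k$ differs and all other $W_j$ agree. Since $W_1$ agrees, the two spectra are not proportional, and the values of $\vec\kappa$ differ. On the other hand $\bar S(A)=\bar S(\tilde A)$. For one such fixed pair, Corollary~\ref{c:tv} gives $\TV(S(A),S(\tilde A))\le1/3$ for all large $n$. No estimator can be consistent at both points.
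\end{proof}

\begin{remark}[Several thresholds do not improve the rate]
Part 3 remains true when $S$ is observed at finitely many fixed levels $w_1,\dots,w_L$. Choose $\theta>0$ smaller than a quarter of the gaps between them. In Lemma~\ref{l:smooth}, use the bumps $\theta b_i$, and call a cell good for $w_j$ when its background is close to $w_j-\theta$. Step 2 applies to each $j$. For the amplitudes of Step 3, such a cell makes a constant contribution at every other level, so Step 4 translates each block of coordinates separately. The bounds \eqref{e:var} and the matching of means hold level by level.
\end{remark}

\subsection{Testing quasi-isotropy}\label{s:test}

We measure the departure from quasi-isotropy by the number $\alpha\ge0$ defined by
\begin{equation}\label{e:alpha}
\alpha^2=\sum_i\Big(\kappa_i^2-\frac1d\Big)^2=1-\frac1d-\frac{2e_2(\lambda)}{e_1(\lambda)^2}.
\end{equation}
Let $\cU$ be a compact neighbourhood of $\Id$, and test $\alpha=0$ against $\alpha\ge\varepsilon_n$, where $\varepsilon_n\to0$. The \emph{risk} of a test is the sum of its largest error probabilities under the two hypotheses, for $A\in\cU$.

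\begin{corollary}[Detection boundary]\label{c:test}
Assume \eqref{A1}.
\begin{enumerate}
\item If $\varepsilon_n|\cT_n|^{1/2}\to\infty$, there are contour tests with risk tending to $0$.
\item If $\varepsilon_n|\cT_n|^{1/4}\to\infty$ and the level is regular, there are LKC tests with risk tending to $0$.
\item If $\varepsilon_n|\cT_n|^{1/4}\to0$ and \eqref{A2} holds, every sequence of LKC tests has risk at least $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first two cases, reject when the estimate of $\alpha$ exceeds $\varepsilon_n/2$. With $\widehat\kappa_{\rm C}$, the error on $\alpha$ is $O_\PP(|\cT_n|^{-1/2})$. With $\widehat\lambda$, Theorem~\ref{t:stab} and \eqref{e:alpha} show that the error on $\alpha^2$ is $O_\PP(|\cT_n|^{-1/2})$. For 3, compare $\lambda=(1,\dots,1)$ with $\tilde\lambda=(1+d\varepsilon_n,1,\dots,1,1-d\varepsilon_n)$. The latter has $\alpha=\sqrt2\,\varepsilon_n$, while $\delta\le\Delta\le C\varepsilon_n^2=o(|\cT_n|^{-1/2})$. By Corollary~\ref{c:tv}, the total variation distance between the two laws of $S$ tends to $0$.
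\end{proof}

\section{Discussion}

\paragraph{Where the loss occurs.} Each curvature density is estimated at the rate $|\cT_n|^{-1/2}$. At a regular level, Theorem~\ref{t:stab} transfers this rate to the characteristic polynomial of $A^2$. The whole loss comes from finding the roots of that polynomial when they cluster. The contour method estimates a symmetric matrix, whose eigenvalues are Lipschitz functions of its entries. Clustering causes a similar deterioration of local minimax rates in finite mixtures, where the lower bounds also rest on matching moments \citep{HK}.

\paragraph{The planar case.} The parameter $\kappa=(1-\kappa_2^2/\kappa_1^2)^{1/2}$ of \citep{ADD} is of order $\sqrt\alpha$. Under our two assumptions, LKC tests need $\kappa$ of order at least $|\cT_n|^{-1/8}$, whereas contour tests succeed as soon as $\kappa\gg|\cT_n|^{-1/4}$. At the mean level no LKC estimator is consistent throughout $\cU$.

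\paragraph{Limits of the results.} The lower bounds use \eqref{A2} to perturb the field locally. They do not cover analytic covariances, such as the one simulated in \citep{ADD}, although the upper bounds and the weak central limit theorem do. They concern procedures based on $S$, and we do not claim that the contour method is optimal among all uses of the excursion set.

\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Armentano et~al.(2025)]{AAL} D. Armentano, J.-M. Aza\"is and J.~R. Le\'on. On a general Kac--Rice formula for the measure of a level set. \emph{Ann. Appl. Probab.}, 2025.
\bibitem[Aza\"is et~al.(2025)]{ADD} J.-M. Aza\"is, F. Dalmao and Y. De Castro. Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085, 2025.
\bibitem[Aza\"is and Wschebor(2009)]{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
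\bibitem[Berzin(2018)]{Berzin} C. Berzin. Estimation of local anisotropy based on level sets. arXiv:1801.03760, 2018.
\bibitem[Bierm\'e and Desolneux(2025)]{BD} H. Bierm\'e and A. Desolneux. The anisotropy of 2D or 3D Gaussian random fields through their Lipschitz--Killing curvature densities. \emph{Ann. Appl. Probab.}, 2025.
\bibitem[Caba\~na(1987)]{Cabana} E.~M. Caba\~na. Affine processes: a test of isotropy based on level sets. \emph{SIAM J. Appl. Math.} 47, 1987.
\bibitem[Darroch(1964)]{Darroch} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem[Estrade and Le\'on(2016)]{EL} A. Estrade and J.~R. Le\'on. A central limit theorem for the Euler characteristic of a Gaussian excursion set. \emph{Ann. Probab.} 44, 2016.
\bibitem[Gusakova et~al.(2022)]{GSZ} A. Gusakova, E. Spodarev and D. Zaporozhets. Intrinsic volumes of ellipsoids. arXiv:2206.14002, 2022.
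\bibitem[Heinrich and Kahn(2018)]{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem[Kratz and Vadlamani(2016)]{KV} M. Kratz and S. Vadlamani. CLT for Lipschitz--Killing curvatures of excursion sets of Gaussian fields. arXiv:1607.07507, 2016.
\bibitem[Lindvall(1992)]{Lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem[M\"uller(2016)]{Muller} D. M\"uller. A central limit theorem for Lipschitz--Killing curvatures of Gaussian excursions. arXiv:1607.06696, 2016.
\bibitem[Myroshnychenko et~al.(2026)]{MTY} S. Myroshnychenko, K. Tatarko and V. Yaskin. Unique determination of ellipsoids by their intrinsic volumes. arXiv:2611.24923, 2026.
\bibitem[Nualart and Tilva(2020)]{NT} D. Nualart and A. Tilva. Continuous Breuer--Major theorem for vector valued fields. \emph{Stoch. Anal. Appl.} 38, 2020.
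\bibitem[Ostrowski(1966)]{Ostrowski} A.~M. Ostrowski. \emph{Solution of Equations and Systems of Equations}, 2nd ed. Academic Press, 1966.
\bibitem[Petrov and Tarasov(2019)]{PT} F. Petrov and A. Tarasov. Uniqueness of a three-dimensional ellipsoid with given intrinsic volumes. arXiv:1905.01728, 2019.
\bibitem[Rataj(2020)]{Rataj} J. Rataj. Mean Euler characteristic of stationary random closed sets. arXiv:2004.14642, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The mean curvatures}\label{s:mean}
Work in an eigenbasis of $A$. The gradient $Z'(0)$ is independent of $(Z(0),Z''(0))$. For every $j$-dimensional subspace $F$,
\[
\E\big[\det(-Z''(0)|_F)\mid Z(0)=w\big]=\He_j(w)\det(A^2|_F),
\]
see \citep[Sections 11.6--11.7]{AT}. For a unit vector $N$, the identity
\[
\det\big((\Id+yA^2)|_{N^\perp}\big)=\det(\Id+yA^2)\,N^\top(\Id+yA^2)^{-1}N
\]
gives $e_{k-1}(A^2|_{N^\perp})=\sum_iN_i^2e_{k-1}(\lambda^{(i)})$. Writing $e_{k-1}$ as a sum of principal minors, the Kac--Rice formula yields
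\[
\bar S_k(A)=\He_{k-1}(w)\phi(w)\sum_ie_{k-1}(\lambda^{(i)})\,\E\big[(\partial_iZ)^2\|Z'\|^{-k}\big].
\]
Now insert $\|x\|^{-k}=\frac{2^{1-k/2}}{\Gamma(k/2)}\int_0^\infty t^{k-1}\exp(-t^2\|x\|^2/2)\dd t$ and take the Gaussian expectation. Comparison with \eqref{e:gsz} gives \eqref{e:mean}.

\subsection{The order $d$ in Theorem~\ref{t:stab}}\label{s:sharp}
Constants here are absolute. Let $d=2h$ be large and $e_l=\binom dl$, which corresponds to the ball. Let $v$ have entries $v_{h\pm1}=e_h$, $v_h=-2e_h$, and zeros elsewhere. We show that $|\partial_vW_k|\le CW_k/d$ for all $k$. This is trivial for $k=0$, and by the symmetry $l\mapsto d-l$ it suffices to treat $1\le k\le h$.

Write $t=\exp(x)$. Then $R_k=t^{h-k}(2\cosh x)^h$ and $e_ht^{2h}/P\le d^{-1/2}(\cosh x)^{-d}$. The function $R_k$ is minimal at the point $t_k\le1$ where $\E B_{t_k}=k$. By \eqref{e:RG}, $R_k(t_k)\le2W_k$. We claim that
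\begin{equation}\label{e:claim}
R_kP_k^-/P\le2W_k\,(\sqrt d+d|x|)(\cosh x)^h .
\end{equation}
For $t\ge t_k$, the left side equals $t^{-2k}P_k^-/R_k$, whose numerator decreases. It is thus at most its value at $t_k$, namely $R_k(t_k)\,\E(k-B_{t_k})_+\le2W_k\sqrt d$. For $t\le t_k$, we have $R_k(t)\le R_k(t_k)(\cosh x)^h$ and $P_k^-/P\le\E|h-B_t|\le\sqrt d+d|x|$. This proves \eqref{e:claim}. When $k=h$, it also holds for $P_h^+$ by symmetry.

By \eqref{e:der},
\[
\partial_vW_k=\frac12\int_\R\frac{e_ht^{2h}}P\,\frac{R_k}P\times
\begin{cases}(t-t^{-1})^2P_k^-&(k<h)\\ (t^2-1)P_h^-+(t^{-2}-1)P_h^+&(k=h)\end{cases}\ \dd x .
\]
Consequently
\[
\frac{|\partial_vW_k|}{W_k}\le\frac C{\sqrt d}\int_\R|x|\exp(2|x|)\,(\sqrt d+d|x|)(\cosh x)^{-h}\dd x\le\frac Cd ,
\]
whereas $|v_h|/e_h=2$. By continuity, the same estimates hold with other constants at $e(\lambda)$, for some $\lambda$ with distinct entries close to $(1,\dots,1)$. Simple real roots persist under small real perturbations, so $e(\lambda)+\varepsilon v=e(\tilde\lambda)$ for some $\tilde\lambda\in(0,\infty)^d$ when $\varepsilon$ is small. For small $\varepsilon$, this pair satisfies $\Delta\ge c\,d\,\delta>0$.

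\end{document}
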